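\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\Rbb{\mathbb{R}}
\def\Hcal{\mathcal{H}}
\def\Dcal{\mathcal{D}}
\def\opt{\mathrm{opt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof for the Breakdown Point of\\ Robust Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robust $(\nu,\mu)$-support vector machine is a kernel classifier that may
discard a fraction $\mu$ of its training samples. Kanamori, Fujiwara and Takeda
proved that its optimal value is uniformly bounded under contamination of ratio
$\mu$ if and only if $\nu-\mu\leq2(r-2\mu)$, where $r$ is the proportion of the
rarer label. Their proof passes through Lagrangian duality and reduced convex
hulls, and the bias term requires a separate analysis of sorted margins. In this
paper, we replace both arguments with a single linear lower bound on the hinge
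losses. The converse follows by evaluating the objective function along one ray.
All four of their theorems are recovered. The same few lines give the breakdown
point of the optimal value at every dataset, and they bound the bias term without
any assumption on the kernel.
\end{abstract}

\section{Introduction}
\label{sec:Introduction}

The support vector machine (SVM) charges each training sample a hinge loss. Since
this loss has no upper bound, a few outliers can dominate the fit. One remedy,
used by Xu, Crammer and Schuurmans~\cite{XCS06}, is to let the optimizer switch off
some of the samples. Kanamori, Fujiwara and Takeda~\cite{KFT14} applied this device
to $\nu$-SVM~\cite{SSWB00} and called the result robust $(\nu,\mu)$-SVM, where
$\mu$ is the fraction that may be switched off.

The main theorem of \cite{KFT14}, their Theorem~1, concerns the finite-sample
breakdown point~\cite{DH83} of this method. It states that the optimal value is
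uniformly bounded over all ways of replacing a fraction $\mu$ of the data exactly
when
\begin{align}
 \label{eqn:KFT}
 \nu-\mu\leq2(r-2\mu),
\end{align}
where $r$ is the proportion of the rarer label. The proof uses the representer
theorem and a min-max theorem to convert the learning problem into a distance
problem between reduced convex hulls. It then builds smaller hulls from the
non-contaminated samples. The bias term disappears in the dual, so Theorems~3 and~4
of \cite{KFT14} treat it by a second argument, a case analysis of the slope of a
trimmed sum of sorted margins. That argument reaches the contamination ratio $\mu$
when the kernel is bounded or $\nu>3\mu$. The remaining case is left open there.

Our contribution is a proof that stays in the primal problem. We keep the hinge
losses of the non-contaminated samples, drop all the others, and bound what is kept
by a linear function with one weight for each label. Equal weights cancel the
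threshold and the bias, which proves the main theorem. Unequal weights leave a
multiple of the bias, which bounds it for every kernel. Thus neither the dual
problem, the convex hulls, nor the sorted margins are needed.

Several ingredients come from earlier work. The count of non-contaminated samples
and the label-flipping contamination are those of \cite{KFT14}. Our linear bound is
an elementary instance of weak duality. The case $\mu=0$ of \eqref{eqn:KFT} is the
condition $\nu\leq2r$ of Crisp and Burges~\cite{CB00} and Chang and
Lin~\cite{CL01}. Bounding a regularized estimator by comparison with the zero
function is standard; see \cite{SC08} for SVMs and \cite{ACG13} for the breakdown
point of penalized trimmed regression. The authors of \cite{KFT14} later published
a journal version~\cite{KFT17a} and an extension~\cite{KFT17b} that covers
regression and locally optimal solutions. The full texts of these two articles were
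not available to us, so our comparisons and theorem numbers refer to \cite{KFT14}.

Section~\ref{sec:SVM} recalls the learning problem. Section~\ref{sec:Breakdown}
states two theorems and deduces those of \cite{KFT14} from them, and
Section~\ref{sec:Conclusion} concludes. Appendix~\ref{app:proofs} contains the
complete proofs. Appendix~\ref{app:dual}, which the proofs do not use, treats the
dual expression of the optimal value.

As for notation, we write $[m]=\{1,\ldots,m\}$ and $[z]_+=\max\{z,0\}$. Throughout,
$\Hcal$ is a reproducing kernel Hilbert space on an input space $\mathcal{X}$, with
norm $\|\cdot\|$ and a possibly unbounded kernel $k$. The reproducing property and
the Cauchy--Schwarz inequality give $|f(x)|\leq\sqrt{k(x,x)}\,\|f\|$ for
$f\in\Hcal$.

\section{Robust $(\nu,\mu)$-SVM}
\label{sec:SVM}

Let $D=\{(x_i,y_i):i\in[m]\}$ be a dataset in $\mathcal{X}\times\{+1,-1\}$, in
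which repeated samples are counted with multiplicity. Fix $0\leq\mu<\nu<1$ such
that $\mu m$ is an integer, and put
\begin{align*}
 \delta=\nu-\mu>0.
\end{align*}
Let $E_\mu$ be the set of outlier indicators $\eta\in\{0,1\}^m$ having at most
$\mu m$ zeros. We say that the $i$-th sample is \emph{switched off} if $\eta_i=0$.
Robust $(\nu,\mu)$-SVM minimizes
\begin{align}
 \label{eqn:objective}
 J_D(f,b,\rho,\eta)
 =\frac12\|f\|^2-\delta\rho
 +\frac1m\sum_{i=1}^m\eta_i\big[\rho-y_i(f(x_i)+b)\big]_+
\end{align}
over $f\in\Hcal$, $b,\rho\in\Rbb$ and $\eta\in E_\mu$, and classifies by the sign
of $f+b$. We call $f$ the function part and $b$ the bias term. With the
normalization of \cite{KFT14}, the optimal value is recorded as
\begin{align}
 \label{eqn:opt}
 \opt(\nu,\mu;D)=-\frac{8}{\delta^2}\inf_{f,b,\rho,\eta}J_D(f,b,\rho,\eta).
\end{align}
This quantity lies in $[0,\infty]$, because $J_D(0,0,0,\eta)=0$.

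\section{Breakdown Point of Robust $(\nu,\mu)$-SVM}
\label{sec:Breakdown}

\subsection{Finite-Sample Breakdown Point}

From now on, $D$ is the non-contaminated dataset. For $\kappa\in\{0,\ldots,m\}$,
let $\Dcal_\kappa$ consist of the datasets obtained from $D$ by replacing at most
$\kappa$ samples with arbitrary ones. The breakdown point of a statistic at $D$ is
the largest $\kappa/m$ for which the statistic is uniformly bounded on
$\Dcal_\kappa$. As in \cite{KFT14}, a learning problem that is unbounded below
counts as a breakdown.

Our bounds depend on $D$ only through the label ratio $r$ and the radius $K$,
\begin{align*}
 r=\frac1m\min_{y=\pm1}|\{i:y_i=y\}|,\qquad
 K=\max_{i\in[m]}\sqrt{k(x_i,x_i)}.
\end{align*}
The radius is finite for every kernel, since it involves only the samples of $D$.
We also set
\begin{align*}
 \gamma=r-\mu-\frac{\kappa}{m}.
\end{align*}
Each label is sure to keep this fraction of the data after $\kappa$ samples are
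replaced and $\mu m$ samples are switched off.

\begin{theorem}
 \label{thm:value}
 For any dataset $D$, any kernel and any $\kappa\in\{0,\ldots,m\}$, statements
 {\rm(i)} and {\rm(ii)} are equivalent:
 \begin{description}
  \item[{\rm (i)}] $\delta\leq2\gamma$, that is, $\nu-\mu\leq2(r-\mu-\kappa/m)$;
  \item[{\rm (ii)}] $\sup\{\opt(\nu,\mu;D'):D'\in\Dcal_\kappa\}<\infty$.
 \end{description}
 When they hold, the supremum is at most $4K^2$.
\end{theorem}

See Appendix~\ref{app:value} for the proof. For $\kappa=\mu m$, statement (i) is
\eqref{eqn:KFT}, and we obtain Theorem~1 of \cite{KFT14}. Its side assumptions,
such as $\mu<r/2$, are not required.

Theorem~2 of \cite{KFT14} asserts that, for rational $\nu,\mu$ with $0<\mu<1/4$ and
$\mu<\nu<1$, some dataset with $\mu<r/2$ violates (ii) at $\kappa=\mu m+1$. To
recover it, choose $m$ such that $\nu m$ and $\mu m$ are integers and
$4\mu m+2\leq m$. Any dataset with $rm=2\mu m+1$ then has $\gamma=0$, so (i) fails.

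Solving (i) for $\kappa$ gives the breakdown point of the optimal value,
\begin{align}
 \label{eqn:exact}
 \varepsilon^*=\frac1m\left\lfloor m\Big(r-\frac{\nu+\mu}{2}\Big)\right\rfloor,
\end{align}
provided that $\nu+\mu\leq2r$. Otherwise, the problem is unbounded at $D$ itself.

Formula \eqref{eqn:exact} shows how to read the conclusion, drawn in the text of
\cite{KFT14}, that the breakdown point under \eqref{eqn:KFT} is exactly $\mu$. The
conclusion is correct for the worst dataset: \eqref{eqn:KFT} is equivalent to
$\varepsilon^*\geq\mu$, and $\varepsilon^*=\mu$ holds at the smallest label ratio
that \eqref{eqn:KFT} admits, namely $rm=2\mu m+\lceil\delta m/2\rceil$. At any
larger label ratio, $\varepsilon^*$ exceeds $\mu$. For example, $m=100$, $r=0.5$,
$\nu=0.15$ and $\mu=0.05$ give $\varepsilon^*=0.4$.

\subsection{Function Part and Bias Term}

We turn from the optimal value to the classifier.

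\begin{theorem}
 \label{thm:solution}
 Suppose that $\delta\leq2\gamma$, and put $\lambda=\min\{\delta,2\gamma-\delta\}$.
 For any kernel and any $D'\in\Dcal_\kappa$, every minimizer $(f,b,\rho,\eta)$ of
 $J_{D'}$ satisfies
 \begin{align*}
  \|f\|\leq2\delta K,\qquad \lambda|b|\leq\frac{\delta^2K^2}{2}.
 \end{align*}
 In particular, the bias term is uniformly bounded on $\Dcal_\kappa$ if
 $\delta<2\gamma$.
\end{theorem}

See Appendix~\ref{app:solution} for the proof. By Theorems~\ref{thm:value}
and~\ref{thm:solution}, the function part also has the breakdown point
\eqref{eqn:exact}. Taking $\kappa=\mu m$, we find that the bias term is uniformly
bounded on $\Dcal_{\mu m}$ whenever $\nu-\mu<2(r-2\mu)$. Theorem~4 of \cite{KFT14}
is this statement for bounded kernels. Theorem~3 of \cite{KFT14} is this statement
on the subfamily $\Dcal_{\mu m-\ell}$, under the further assumption
$0\leq2(\mu-\ell/m)<\nu-\mu$ with an integer $\ell\geq0$. Hence both theorems
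follow, and so does the case left open in \cite{KFT14}.

The strict inequality for the bias term cannot be relaxed. Let $\delta=2\gamma$,
$\mathcal{X}=\Rbb$, $k(x,x')=xx'$ and $x_i=y_i$ for all $i$, so that $K=1$. Suppose
that $rm$ labels are negative. Replace $\kappa$ negative samples with $(1,+1)$, and
switch off $\mu m$ of the remaining negative samples. For $t\geq0$, the choice
$f(x)=\delta x$, $b=t$, $\rho=\delta+t$ has the objective value
\begin{align*}
 \frac{\delta^2}{2}-\delta(\delta+t)+2\gamma t=-\frac{\delta^2}{2}.
\end{align*}
By Theorem~\ref{thm:value}, no smaller value is possible. Thus every $t\geq0$ is an
optimal bias. The example also shows that the bound $4K^2$ is attained.

\section{Concluding Remarks}
\label{sec:Conclusion}

We derived the breakdown point of robust $(\nu,\mu)$-SVM directly from its
objective function. The reason behind the result is that outliers contribute only
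non-negative terms. As long as each label keeps $\delta m/2$ non-contaminated
samples, their losses offset the reward $-\delta\rho$, wherever the outliers lie.
This is also why the boundedness of the kernel plays no role.

Formula \eqref{eqn:exact} applies to the standard $\nu$-SVM as well, by taking
$\mu=0$. This does not mean that switching off samples is useless. The breakdown
point considered here detects divergence, and it does not detect a classifier that
stays bounded but becomes uninformative. Measuring the benefit of outlier
indicators calls for a finer criterion.

\appendix

\section{Proofs of Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:value}}
\label{app:value}

Both theorems rest on the following bound.

\begin{lemma}
 \label{lem:bound}
 Let $p,q\in[0,\gamma]$ satisfy $p+q=\delta$. Then, for all $D'\in\Dcal_\kappa$,
 $f\in\Hcal$, $b,\rho\in\Rbb$ and $\eta\in E_\mu$,
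 \begin{align*}
  J_{D'}(f,b,\rho,\eta)\geq\frac12\|f\|^2-\delta K\|f\|+(q-p)b.
 \end{align*}
\end{lemma}

\begin{proof}
 Write $D'=\{(x_i',y_i'):i\in[m]\}$ and $u=\rho-K\|f\|$. Each label $y$ occurs at
 least $rm$ times in $D$. At most $\kappa$ of these samples are replaced and at
 most $\mu m$ are switched off, so at least $\gamma m$ remain. Each remaining
 sample $(x,y)$ has $|f(x)|\leq K\|f\|$, so its hinge loss is at least $[u-yb]_+$.
 All other losses are non-negative. Therefore,
 \begin{align*}
  \frac1m\sum_{i=1}^m\eta_i\big[\rho-y_i'(f(x_i')+b)\big]_+
  \geq\gamma[u-b]_++\gamma[u+b]_+
  \geq p(u-b)+q(u+b).
 \end{align*}
 The right-hand side equals $\delta\rho-\delta K\|f\|+(q-p)b$. Adding
 $\frac12\|f\|^2-\delta\rho$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
 Suppose that $\delta\leq2\gamma$. For every $D'\in\Dcal_\kappa$,
 Lemma~\ref{lem:bound} with $p=q=\delta/2$ gives
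 \begin{align*}
  J_{D'}(f,b,\rho,\eta)\geq\frac12\|f\|^2-\delta K\|f\|\geq-\frac{\delta^2K^2}{2}.
 \end{align*}
 Hence $\opt(\nu,\mu;D')\leq4K^2$.

 Suppose that $\delta>2\gamma$, and let $y$ be a label that occurs $rm$ times in
 $D$. Flip $\kappa$ of these labels and switch off $\mu m$ of the other samples
 labeled $y$, stopping early if none are left. This defines $D'\in\Dcal_\kappa$ and
 $\eta\in E_\mu$ for which exactly $m[\gamma]_+$ samples have the label $y$ and
 $\eta_i=1$. Take $f=0$, $b=-yt$ and $\rho=t>0$. The hinge loss is then $2t$ for
 the label $y$ and $0$ for the label $-y$, so
 \begin{align*}
  J_{D'}(0,-yt,t,\eta)=(2[\gamma]_+-\delta)\,t.
 \end{align*}
 The coefficient is negative, since $\delta>0$ and $\delta>2\gamma$. Letting
 $t\to\infty$ gives $\opt(\nu,\mu;D')=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solution}}
\label{app:solution}

\begin{proof}
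 The two numbers $(\delta\pm\lambda)/2$ lie in $[0,\gamma]$ and sum to $\delta$.
 Use them as $p$ and $q$ in Lemma~\ref{lem:bound}, in the order that makes
 $(q-p)b=\lambda|b|$. For a minimizer, we get
 \begin{align*}
  0=J_{D'}(0,0,0,\eta)\geq J_{D'}(f,b,\rho,\eta)
  \geq\frac12\big(\|f\|-\delta K\big)^2+\lambda|b|-\frac{\delta^2K^2}{2}.
 \end{align*}
 Both bounds follow.
\end{proof}

We add two remarks. First, the proof uses only $J_{D'}(f,b,\rho,\eta)\leq0$. Since
$J_{D'}$ is convex for fixed $\eta$, the bounds also hold at every local minimizer.
The robustness of local solutions was established earlier in \cite{KFT17b}.

Second, minimizers do exist when $\delta\leq2\gamma$. Projecting $f$ onto the span
of the functions $k(\cdot,x_i')$ does not increase $J_{D'}$. With slack variables,
each of the finitely many $\eta$ therefore gives a finite-dimensional quadratic
program, which is bounded below by Theorem~\ref{thm:value}. A quadratic function
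that is bounded below on a non-empty polyhedron attains its infimum
there~\cite{FW56}.

\section{Dual Expression of the Optimal Value}
\label{app:dual}

In \cite{KFT14}, the quantity \eqref{eqn:opt} is written through duality as
\begin{align}
 \label{eqn:dual}
 \max_{\eta\in E_\mu}\ \min\big\{\|v^+-v^-\|^2:
 v^+\in\mathcal{U}_\eta^+,\ v^-\in\mathcal{U}_\eta^-\big\},
\end{align}
with $\min\emptyset=\infty$. Here, $\mathcal{U}_\eta^\pm$ consists of the convex
combinations of the functions $k(\cdot,x_i)$ with $y_i=\pm1$ in which the $i$-th
coefficient is at most $2\eta_i/(\delta m)$.

A reader who takes \eqref{eqn:dual} as the definition of $\opt$ does not need
duality to obtain Theorem~\ref{thm:value} either. If $\delta\leq2\gamma$, each
label has at least $\delta m/2$ remaining samples in the proof of
Lemma~\ref{lem:bound}. The average of $k(\cdot,x)$ over them lies in the
corresponding set $\mathcal{U}_\eta^\pm$ for $D'$ and has norm at most $K$. Thus
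\eqref{eqn:dual} is at most $4K^2$. If $\delta>2\gamma$, take $D'$, $\eta$ and $y$
from the proof of Theorem~\ref{thm:value}. The coefficients for the label $y$ sum
to at most $2[\gamma]_+/\delta<1$, so one of the two sets is empty and
\eqref{eqn:dual} is infinite. This check is a condensed form of the argument in
\cite{KFT14}. Unlike Lemma~\ref{lem:bound}, it says nothing about the learning
problem until duality is established, and it gives no information on the bias term.

\end{document}
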